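# Tapering Before Discontinuation: Optimal Dosing When a Patient's Response Type Is Learned at Periodic Visits

Claude

*Autonomous unpublished manuscript*

## A Fractional Doses and Periodic Visits

In this section, we state our question and set up the model. Negoescu, Bimpikis, Brandeau & Iancu (2018) study a decision maker (DM) who learns whether a patient responds to a drug while choosing its dose. Under continuous monitoring, it is optimal to give the full dose or nothing. When they turn to visits spaced $\Delta$ apart (their Appendix C), they allow only these two doses. We ask whether intermediate doses can make up for infrequent visits.

Our goal is to show that they can, and to determine by how much. For every $\Delta>0$, the optimal dose tapers quadratically to zero at the discontinuation threshold (Theorem 1). If the DM also sees the patient after each adverse event, tapering reduces the loss from order $\Delta$ to an explicit multiple of $\Delta^2\log^2(1/\Delta)$ (Theorem 2). We also find the exact order of the loss when only $K$ dose strengths are available (Theorem 3).

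We use the infinite-horizon version of their model, with discount rate $r>0$. The risky arm has type $\theta\in\{G,B\}$, and $p_t$ is the posterior probability of $G$. Under dose $\alpha\in[0,1]$, the risky arm yields observed rewards $\alpha\mu_\theta\,dt+\sqrt\alpha\,\sigma\,dZ_t$, and the safe arm yields uninformative rewards with mean $(1-\alpha)\mu_0\,dt$. Life events cost $D$ each and arrive at rate $\bar\lambda_\theta=\alpha\lambda_\theta+(1-\alpha)\lambda_0$. They cannot be attributed to an arm. Define

$$g=\mu_G-\mu_0-D(\lambda_G-\lambda_0),\qquad b=\mu_0-\mu_B+D(\lambda_B-\lambda_0),$$

$$\rho=\frac{|\mu_G-\mu_B|}{\sigma},\qquad x(p)=\log\frac{gp}{b(1-p)}.$$

**Assumption 1.** *We have $g,b,\lambda_0>0$, $0<\lambda_G\le\lambda_B$, and $\mu_G\ne\mu_B$.*

The last condition comes from their main model. Their Appendix C specializes to $\mu_G=\mu_B$, a case we do not cover.

All values are measured net of the value of never treating. Let $J^0(p)$ be the optimal value under continuous monitoring. Let $J^\Delta(p)$ be the optimal value when the dose can change only at the *scheduled visits* $0,\Delta,2\Delta,\dots$. Let $\hat J^\Delta(p)$ be the optimal value when it can also change at life events, as in their Corollary 1. At a visit, the DM sees the whole history.

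Under continuous monitoring, the DM gives the full dose until the first time $\tau$ that $p_t\le p^*$, where

$$p^*=\frac{\nu b}{\nu b+(1+\nu)g},\tag{1}$$

and $\nu>0$ solves $\psi(1+\nu)=r$ for

$$\psi(\gamma)=\tfrac12\rho^2\gamma(\gamma-1)+(\lambda_B-\lambda_G)\gamma+\lambda_B\big[(\lambda_G/\lambda_B)^\gamma-1\big].$$

This is the known exercise threshold of a perpetual put (Mordecki 2002). It agrees with formula (9c) of Negoescu et al. when $\lambda_G=\lambda_B$. It differs from the expression in their Theorem 1 when $\lambda_G<\lambda_B$, so we verify it in Lemma 1. All proofs are in Section F.

## B Shape of the Optimal Policy

In this section, we fix $\Delta$ and allow only scheduled visits. Let $\alpha^\Delta(p)$ be any optimal dose. We write $\asymp$ for equality up to positive constant factors, and $\phi,\Phi$ for the standard normal density and distribution function.

**Theorem 1** (Tapering). *For every $\Delta>0$, there is a threshold $p_\Delta\in[p^*,1)$ such that $J^\Delta(p)>0$ exactly when $p>p_\Delta$. Moreover:*

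*(i) As $p\downarrow p_\Delta$, we have $\alpha^\Delta(p)\asymp J^\Delta(p)\asymp(p-p_\Delta)^2$.*

*(ii) Restricting the DM to any finite set of doses strictly lowers the value at every $p\in(p_\Delta,1)$.*

*(iii) There is an absolute constant $\varepsilon_0>0$ such that, if $r\Delta\le\varepsilon_0$, then*

$$\lim_{p\downarrow p_\Delta}\frac{\alpha^\Delta(p)}{[x(p)-x(p_\Delta)]^2}=\frac1{z^2\rho^2\Delta},\qquad\text{where } z>0\text{ solves }\ \Phi(z)+\frac{\phi(z)}z=e^{r\Delta}.$$

*In this limit, the probability that the belief at the next visit is at most $p_\Delta$ tends to $1-\Phi(z)$.*

To see why the DM tapers, suppose the value function had a kink at the threshold. A small dose $\alpha$ would cost an amount of order $\alpha$ and yield information worth an amount of order $\sqrt\alpha$, so stopping there could not be optimal. Part (iii) says that the DM keeps the threshold $z$ standard deviations away. The number $z$ depends only on $r\Delta$, and on none of the drug's characteristics. We have not computed $\varepsilon_0$.

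Fractional allocations also arise from nonlinear payoffs (Negoescu et al. 2018, Appendices B and D), convex costs (Moscarini & Smith 2001), and free riding (Bolton & Harris 1999). Here there is one DM and payoffs are linear, so the cause is the gap between visits.

## C Optimality Loss

In this section, we let $\Delta\to0$ and allow visits at life events. Define

$$c^*=(1-p^*)b-p^*g,\qquad Q(p)=\mathbb E_p\big[e^{-r\tau};\,p_\tau=p^*\big],\qquad \tilde r=r+\lambda_0\mathbb 1\{\lambda_G<\lambda_B\}.$$

Thus $c^*>0$ is the expected flow cost of treating at the threshold, and $Q(p)>0$ is the discounted probability that the belief reaches $p^*$ without jumping over it.

**Theorem 2** (Sharp loss). *For every $p\in(p^*,1)$,*

$$J^0(p)-\hat J^\Delta(p)\sim 2\,\tilde r\,c^*Q(p)\,\Delta^2\log^2(1/\Delta).$$

*The same asymptotic loss is achieved by prescribing, at every visit,*

$$\alpha=\min\Big\{1,\frac{[x(p_t)-x(p^*)]_+^2}{a^2}\Big\},\qquad a^2=2\rho^2\Delta\log\frac1{\rho^2\Delta}.\tag{2}$$

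*Furthermore, the belief above which $\hat J^\Delta$ is positive lies within $O(a^3)$ of $p^*$.*

When a diffusion can only be stopped or continued at multiples of $\Delta$, Dupuis & Wang (2005) show that the loss has order $\Delta$ and the threshold moves by order $\sqrt\Delta$. Theorem 2 shows that both leading terms vanish once the dose can vary. General bounds for piecewise constant controls, such as those of Jakobsen, Picarelli & Reisinger (2019), do not go below order $\Delta$.

The policy (2) makes it unlikely that the belief crosses the threshold between visits, and pays for this by learning slowly. In a zone of width $a$, the value at stake and the expected total dose are both of order $a^2$, which gives a loss of order $a^4$. When life events are informative, an event caused by the safe arm also tends to end the taper, which explains the term $\lambda_0$ in $\tilde r$.

Taking steps proportional to the distance from a boundary is an old idea in simulation (Muller 1956). Bartroff (2006) varies stage sizes to limit the overshoot of a given distant boundary, with a cost per stage. In our problem the boundary is endogenous, and the cost of a small step vanishes near it.

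## D Finitely Many Dose Strengths

In this section, we restrict the DM to a menu consisting of zero and at most $K$ positive doses. Let $\hat J^\Delta_K(p)$ be the supremum of the value over such menus, with visits as in Section C.

**Theorem 3** (Dose menus). *For every fixed $K\ge1$ and $p\in(p^*,1)$, as $\Delta\to0$,*

$$J^0(p)-\hat J^\Delta_K(p)\asymp\Delta\big[\Delta\log^2(1/\Delta)\big]^{1-2^{1-K}}.$$

*A menu with $\log_2\log(1/\Delta)+O(1)$ doses achieves the order $\Delta^2\log^2(1/\Delta)$.*

Table 1: Order of the Optimality Loss, with $L=\log(1/\Delta)$.

| Positive doses | 1 | 2 | 3 | 4 | Unrestricted |
|---|---|---|---|---|---|
| Loss | $\Delta$ | $\Delta^{3/2}L$ | $\Delta^{7/4}L^{3/2}$ | $\Delta^{15/8}L^{7/4}$ | $\Delta^2L^2$ |

As Table 1 shows, one low dose already gives half of the possible improvement in the exponent. With $h=\rho^2\Delta$, a policy achieving this order acts as follows at each visit:

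1. Update the belief and compute $u=x(p_t)-x(p^*)$.
2. If $u>3a$, give the full dose.
3. If $0<u\le3a$, give the dose $\sqrt h\log(1/h)$.
4. If $u\le0$, discontinue.

Our menus are built by repeated squaring, as are the time grids for batched bandits in Perchet, Rigollet, Chassang & Snowberg (2016). There the number of reviews is limited, whereas here the number of actions is.

## E Visits at Life Events

In this section, we show that the extra visits are needed exactly when life events are informative.

**Proposition 1.** *If $\lambda_G=\lambda_B$, Theorems 2 and 3 hold with scheduled visits alone. If $\lambda_G<\lambda_B$, then $J^0(p)-J^\Delta(p)\asymp\Delta$ for every $p\in(p^*,1)$.*

Thus, with informative life events, tapering alone and extra visits alone each leave a loss of order $\Delta$, while the two together remove it. The first-order cost of holding an action after a jump is analyzed for finite-state processes by Zhong & Ouyang (2026).

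Our results rely on the model's premise that the precision of the reward signal is proportional to the dose. That premise would need checking before any clinical use.

## F Proofs

**Note:** We choose the unit of time so that $\rho=1$, which does not affect the statements. We put $L=\log(1/\Delta)$, so that $a^2=2\Delta L$. The variable $Z$ is standard normal, and $\bar\Phi=1-\Phi$. Positive constants $c,C$ may change between lines and never depend on the policy. Outside the proof of Theorem 1, $\Delta$ is small and the constants do not depend on it.

We repeatedly use the decreasing function $\Psi(y)=\int_0^1\bar\Phi(y/\sqrt t)\,dt\le1$. For $y\ge0$, Itô's formula gives

$$\Psi(y)=\mathbb E(Z-y)_+^2=\phi(y)\int_0^\infty v^2e^{-yv-v^2/2}\,dv.$$

Hence $-\Psi'/\Psi-y$ is the mean of the density proportional to the last integrand. This mean is largest at $y=0$, where it equals $\sqrt{8/\pi}$. Therefore

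$$\Psi(0)=\tfrac12,\qquad y\le-\Psi'(y)/\Psi(y)\le y+2\quad(y\ge0).\tag{3}$$

From now on, expectations are conditional on $\theta=B$. By Bayes' rule, $X_t=x(p_t)$ satisfies

$$dX_t=m\alpha_t\,dt+\sqrt{\alpha_t}\,dZ_t-\kappa_{\alpha_t}\,dN_t,\qquad m=\lambda_B-\lambda_G-\tfrac12,\qquad\kappa_\alpha=\log(\bar\lambda_B/\bar\lambda_G),$$

where $N$ counts life events. If $\lambda_G=\lambda_B$, then $\kappa\equiv0$. Otherwise, $\kappa_\alpha$ is smooth and increasing, and $\kappa_\alpha\asymp\alpha$. The martingale $e^{X_t-X_0}$ is the likelihood ratio, so a policy earns $(1-p)b$ times the *normalized payoff* $\mathbb E\int_0^\infty e^{-rt}\alpha_t(e^{X_t}-1)\,dt$.

Put $U_t=X_t-x(p^*)$, $u_0=U_0$, and $k=1/(1+\nu)$. Then $e^{X_t}-1=\pi(U_t)$, where $\pi(u)=(1-k)e^u-1$. Define

$$\mathcal L_\alpha F(u)=\alpha\big(\tfrac12F''(u)+mF'(u)\big)+\bar\lambda_B[F(u-\kappa_\alpha)-F(u)],$$

and let $\mathcal A_\alpha=(r-\mathcal L_\alpha)-\alpha(r-\mathcal L_1)$. Explicitly,

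$$\mathcal A_\alpha F(u)=(1-\alpha)(r+\lambda_0)F(u)+\alpha\lambda_BF(u-\kappa_1)-\bar\lambda_BF(u-\kappa_\alpha).\tag{4}$$

Under the full dose, $U$ is a spectrally negative Lévy process with Laplace exponent $\psi$. Let $W$ vanish on $(-\infty,0]$ and solve the delay equation $\mathcal L_1W=rW$ on $(0,\infty)$, with $W'(0+)=2$. Then $W\in C^2[0,\infty)$, and its Laplace transform is $1/(\psi-r)$, so $W$ is the scale function. We use two standard identities (Kuznetsov, Kyprianou & Rivero 2012):

- The function $H(u)=\mathbb E_u[e^{-r\tau};U_\tau=0]$ is positive and equals $\frac12[W'(u)-(1+\nu)W(u)]$ for $u\ge0$.
- The discounted occupation density of $U$ before $\tau$, started from $u$, is $e^{-(1+\nu)v}W(u)-W(u-v)$.

Set $H=0$ on $(-\infty,0)$. By the first identity, the density in the second equals

$$\Gamma(u,v)=2\int_0^ve^{-(1+\nu)(v-t)}H(u-t)\,dt.$$

For $u,v>0$, we thus have $0<\Gamma(u,v)\le2\min(u,v)$, and $\Gamma(u,v)\sim2H(u)v$ as $v\downarrow0$. For continuous $f$ with $|f(v)|\le Ce^v$, define

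$$\mathcal Gf(u)=\int_0^\infty\Gamma(u,v)f(v)\,dv=2\int_0^{u_+}H(u-t)\tilde f(t)\,dt,\qquad\tilde f(t)=\int_t^\infty e^{-(1+\nu)(v-t)}f(v)\,dv.\tag{5}$$

Since $\mathcal Gf=\tilde f(0)W-W*f$, this function is $C^2$ on $[0,\infty)$ and satisfies $(r-\mathcal L_1)\mathcal Gf=f$ on $(0,\infty)$.

**Lemma 1.** *The normalized value under continuous monitoring is $w_0(u_0)$, where $w_0=\mathcal G\pi$, and the threshold (1) is optimal. Any policy falls short of this value by*

$$\mathcal R=\mathbb E\int_0^\infty e^{-rt}R(U_t,\alpha_t)\,dt,$$

*for a function $R$ that satisfies*

$$k\alpha\le R\le\alpha\quad(u\le0),\qquad(1-\alpha)r\,w_0(u)\le R\le(1-\alpha)\tilde r\,w_0(u)\quad(u>0).\tag{6}$$

*The last inequality is an equality if $\lambda_G=\lambda_B$ or $u\le\kappa_\alpha$. Also, $w_0(u)\sim ku^2$ as $u\downarrow0$.*

*Proof of Lemma 1.* We have $\tilde\pi(t)=k(e^t-1)$, so

$$w_0(u)=2k\int_0^\infty H(t)(e^{u-t}-1)_+\,dt.$$

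Thus $w_0$ is $C^1$, nondecreasing, convex in $e^u$, and asymptotic to $ku^2$. Both $w_0$ and $w_0'$ are at most $Ce^u$, so $e^{-rt}\mathbb Ew_0(U_t)\to0$. Itô's formula gives the identity with $R=(r-\mathcal L_\alpha)w_0-\alpha\pi$. This equals $-\alpha\pi$ for $u\le0$ and $\mathcal A_\alpha w_0$ for $u>0$.

The lower bound for $u>0$ follows from (4) and Jensen's inequality, because $\bar\lambda_Be^{-\kappa_\alpha}=\alpha\lambda_Be^{-\kappa_1}+(1-\alpha)\lambda_0$. The upper bound and the equality cases follow from (4), $\kappa_\alpha\le\kappa_1$, and $\alpha\lambda_B\le\bar\lambda_B$. Hence $\mathcal R\ge0$, with equality for the threshold policy. □

*Proof of Theorem 1.* Let $w(x)$ be the normalized value with scheduled visits. It is a supremum of functions $A_1e^x-A_2$ with $A_1,A_2\in[0,1/r]$. It is therefore convex and nondecreasing, with $w,w'\le e^x/r$, where $w'$ is the right derivative. Since $(e^x-1)_+/r\le w(x)\le w_0(x-x(p^*))$, it is positive exactly above some $x_\Delta\in[x(p^*),0]$. This defines $p_\Delta$.

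Put $\beta=e^{-r\Delta}$, $\omega=(1-\beta)/(r\Delta)$, and $s=\alpha\Delta$. The Bellman equation is $w(x)=\max_{0\le s\le\Delta}\mathcal B(x,s)$, where

$$\mathcal B(x,s)=\omega s(e^x-1)+\beta\,\mathbb Ew(x+\xi_s),\qquad\xi_s=\sqrt sZ+ms-\kappa_{s/\Delta}N,$$

and $N$ is Poisson with mean $\lambda_0\Delta+(\lambda_B-\lambda_0)s$. Note that $|\xi_s-\sqrt sZ|\le Cs(1+N)$, so $\mathbb P(\xi_s\ge\sqrt s)\ge c$ for small $s$. In this proof, we write $x=x_\Delta+u$.

*Part (i).* The inequality $\mathcal B(x_\Delta,s)\le0$ gives $w(x_\Delta+\sqrt s)\le Cs$. Hence $w(x)\le Cu^2$ and, by convexity, $w'(x)\le Cu$ for small $u>0$. The first bound forces $x_\Delta<0$, so $k_\Delta=\omega(1-e^{x_\Delta})$ is positive.

Let $s=s(u)$ be any maximizer. It is positive because $w(x)>\beta w(x)$. The smooth function $\mathcal B(\cdot,s)$ touches $w$ from below at $x$, so

$$\omega se^x+\beta\,\mathbb Ew'(x+\xi_s)\le w'(x)\le Cu.\tag{7}$$

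Thus $s\to0$ as $u\downarrow0$, and $\partial_s\mathcal B(x,s)=0$ for small $u$. Writing $\kappa=\kappa_{s/\Delta}$, we have

$$\begin{aligned}\partial_s\mathbb Ew(x+\xi_s)={}&\tfrac12\partial_{xx}\mathbb Ew(x+\xi_s)+\mathbb E[(m-N\partial_s\kappa)w'(x+\xi_s)]\\&+(\lambda_B-\lambda_0)\,\mathbb E[w(x+\xi_s-\kappa)-w(x+\xi_s)].\end{aligned}$$

The last two terms vanish as $u\downarrow0$, by dominated convergence. Hence $\partial_{xx}\mathcal B(x,s)=2k_\Delta+o(1)$. The touching property now gives

$$w''(x_\Delta+u)\ge2k_\Delta-o(1)\tag{8}$$

wherever $w$ is twice differentiable. As $w$ is convex, (8) also holds in the sense of measures. Therefore $w'(x)\ge cu$ and $w(x)\ge cu^2$.

Substituting the lower bound on $w'$ in (7) gives $\sqrt s\le Cu$. Since $x<0$, the Bellman equation then gives

$$(1-\beta)w(x)\le\beta\,\mathbb E[w(x+\xi_s)-w(x)]\le C\sqrt s\,(u+\sqrt s)\le Cu\sqrt s,$$

so $\sqrt s\ge cu$. This proves (i).

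*Part (ii).* A finite menu admits an optimal policy. If that policy earned $w(x)>0$, it would almost surely use maximizers of $\mathcal B$. Its first dose would be positive, so the next state would have a positive density everywhere. By (i), with positive probability every maximizer at that state would lie strictly between zero and the menu's smallest positive dose. This is a contradiction.

*Part (iii).* Let $v$ be any locally uniform subsequential limit, as $\epsilon\downarrow0$, of the convex functions $w(x_\Delta+\epsilon u)/(k_\Delta\epsilon^2)$. Then $v=0$ on $(-\infty,0]$. By (8), the function $\eta(u)=v(u)-u_+^2$ is convex and nonnegative. Part (i) and dominated convergence give

$$v(u)=\max_{t\ge0}\{-t^2+\beta\,\mathbb Ev(u+tZ)\}\qquad(u\ge0),\tag{9}$$

and limit points of $\sqrt{s(\epsilon u)}/\epsilon$ are maximizers in (9).

Put $\delta=e^{r\Delta}-1$. The equation for $z$ reads $\mathbb E(Z-z)_+=\delta z$, and has a unique positive root. The derivative of $\mathbb E(u+tZ)_+^2$ with respect to $t^2$ is $\Phi(u/t)$. It follows that $v_*(u)=u_+^2/(\beta\Phi(z))$ solves (9), with unique maximizer $t=u/z$.

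We show that $v=v_*$ when $\delta$ is small. The constants in this argument are absolute, $z$ is large, and $\delta\le e^{-z^2/2}$.

We first claim that every maximizer in (9) satisfies

$$cu/z\le t\le2u/z.\tag{10}$$

Taking $u=0$ in (9) shows that $v(u)\le Cu_+^2$. With $d_t(u)=\mathbb E\eta(u+tZ)-\eta(u)$, equation (9) becomes

$$\delta v(u)=\max_{t\ge0}\big\{d_t(u)-t^2[\delta+\Psi(u/t)]\big\}.$$

By (3), $\Psi(z)\le-\Psi'(z)/z=2\delta$. Hence $d_{u/z}(u)\le C\delta u^2$. A maximizer has $d_t(u)\ge\delta u^2$, and $d_t$ is convex in $t$ with $d_0=0$. This gives the lower bound in (10).

For the upper bound, convexity of $\eta$ gives $d_t(u)\ge ct\,\eta''([u,u+t])$, so $\eta''([u,u+u/z])\le C\delta zu$. Summing over a geometric sequence of such intervals yields $\eta'(u)\le C\delta z^2u$. At a maximizer, therefore,

$$t^2\Psi(u/t)\le d_t(u)\le C\delta z^2(u^2+t^2).$$

If $t>2u/z$, this implies $\Psi(z/2)\le C\delta z^4$, which contradicts (3) for large $z$. The claim follows.

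Suppose now that $v\ne v_*$. Equation (9) is invariant under $v\mapsto v(\lambda\,\cdot)/\lambda^2$. After rescaling, some positive or negative multiple $f$ of $v-v_*$ satisfies $|f(u)|\le u_+^2$ and $f(1)\ge1-\delta$. Using each function's maximizer in the other's equation gives measurable $t_1,t_2$ that satisfy (10) and

$$\beta\,\mathbb Ef(u+t_1(u)Z)\le f(u)\le\beta\,\mathbb Ef(u+t_2(u)Z).\tag{11}$$

By the right inequality at $u=1$, the nonnegative function $y_+^2-f(y)$ has mean $O(z^{-2})$ at $y=1+t_2(1)Z$. Fix $A$ and let $u\in[1,1+A/z]$. On any window $|y-1|\le A'/z$, (10) bounds the density of $u+t_1(u)Z$ by a constant $C(A')$ times that of $1+t_2(1)Z$. Outside the window, the bound $y_+^2-f(y)\le2y^2$ makes the contribution uniformly small for large $A'$. Hence this function has mean $o(1)$ at $y=u+t_1(u)Z$ as $z\to\infty$. The left inequality in (11) then gives $f\ge3/4$ on $[1,1+A/z]$ once $z$ is large.

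Run the chain $y_{n+1}=y_n+t_1(y_n)Z_{n+1}$, with independent standard normal steps, from $y_0\in(0,1)$ until its exit time $\mathsf n$ from $(0,1)$. Given the past and an upward exit at the next step, the overshoot is stochastically at most $2|Z|/z$. For a large absolute $A$ and large $z$, the conditional mean of $f(y_{\mathsf n})$ is thus at least $1/2$, and that of $y_{\mathsf n}^{3/2}$ is at most $2$.

By (11), $\beta^nf(y_n)$ is a supermartingale. The process $\beta^n(y_n)_+^{3/2}$ is a submartingale, because (10) gives $\mathbb E(1+t_1(u)Z/u)_+^{3/2}\ge1+c/z^2\ge1+\delta$. Optional stopping yields

$$y_0^2\ge f(y_0)\ge\tfrac12\mathbb E[\beta^{\mathsf n};y_{\mathsf n}\ge1]\ge\tfrac14y_0^{3/2},$$

which fails for $y_0<1/16$. Thus $v=v_*$ and $s(u)/u^2\to z^{-2}$. The last assertion follows because $\xi_s/\sqrt s$ is asymptotically standard normal under either type. □

The remaining proofs use the dose-weighted occupation measure

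$$M(A)=\mathbb E\int_0^\infty e^{-rt}\alpha_t\mathbb 1\{U_t\in A\}\,dt.$$

The next lemma shows that a nearly optimal policy can hardly change it.

**Lemma 2.** *For any policy, $M((-\infty,0])\le\mathcal R/k$, and $M$ has a density on $(0,1)$ within $C\sqrt{\mathcal R}$ of $\Gamma(u_0,\cdot)$. The constant is uniform for bounded $u_0>0$. In particular, $M((-\infty,\ell])\le C(\ell^2+\mathcal R)$ for $0<\ell<1$.*

*Proof of Lemma 2.* The first bound follows from (6). Take a continuous $f$ supported in $(0,1)$ with $\|f\|_1=1$, and let $F=\mathcal Gf$. Since $|\tilde f|\le1$, $\|\tilde f'\|_1\le2$, and $H\le1$, formula (5) gives $|F(u)|\le2\min(u_+,1)$ and $|F'|\le6$. We claim that

$$|\mathcal A_\alpha F(u)|\le C(1-\alpha)\min(u_+,1).$$

This is immediate from (4) if $\lambda_G=\lambda_B$ or $\alpha\le1/2$. Otherwise, only the first term of (4) survives when $u\le\kappa_{1/2}$. When $u>\kappa_{1/2}$, the claim holds because $\mathcal A_\alpha F$ is Lipschitz in $\alpha$ and vanishes at $\alpha=1$.

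Since $w_0(u)\ge c\min(u_+,1)^2$, (6) and the Cauchy–Schwarz inequality give

$$\mathbb E\int_0^\infty e^{-rt}|\mathcal A_{\alpha_t}F(U_t)|\,dt\le C\sqrt{\mathcal R}.$$

To remove the kink of $F$ at zero, let $\chi(u)=\min\{(u+\epsilon)_+,\epsilon\}^2/(2\epsilon)$. Then $F+F'(0+)\chi$ is $C^1$ and piecewise $C^2$. Away from $-\epsilon$ and $0$,

$$|(r-\mathcal L_\alpha)\chi|\le C\epsilon+C\alpha(1+1/\epsilon)\mathbb 1\{u\le0\}.$$

Itô's formula for $F+F'(0+)\chi$ therefore gives

$$\Big|\int f\,dM-F(u_0)\Big|\le C\big(\sqrt{\mathcal R}+\epsilon+\mathcal R+\mathcal R/\epsilon\big).$$

We minimize over $\epsilon$ and use $\mathcal R\le w_0(u_0)+1/r$. As $f$ was arbitrary, the density bound follows. □

When life events trigger visits, we call the time between consecutive visits a *spell*. Consider a spell that starts in state $u$, with dose $\alpha$, at a time $T\le\Delta$ before the next scheduled visit. Discounted to its start, the expected integral of a function $\varphi(U_t)$ over the spell is

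$$\int_0^Te^{-(r+\bar\lambda_B)t}\,\mathbb E\varphi(V_t)\,dt,\qquad V_t=u+m\alpha t+\sqrt{\alpha t}\,Z.\tag{12}$$

The expected discounted number of spells is at most $C/\Delta$. For spells that start at life events, it is at most $C$. The next lemma limits the use of large doses near the threshold.

**Lemma 3.** *For any policy that changes the dose only at these visits, any $\zeta\ge1$, and any $0<\ell<1/2$,*

$$\mathbb E\int_0^\infty e^{-rt}\alpha_t\mathbb 1\{U_t\le\ell,\ \alpha_t\Delta\ge\ell^2/\zeta^2\}\,dt\le Ce^{\zeta^2/2+3\zeta^{3/2}}(\mathcal R+\Delta^5)+C\ell^2/\zeta^2.$$

*Proof of Lemma 3.* We first show that, for $0<d\le\zeta$ and all real $y$,

$$\Psi(y)\le2e^{\zeta^2/2+3\zeta^{3/2}}\Psi(y+d)+e^{-\zeta/2}\Psi(y-d).\tag{13}$$

There are three cases, each of which uses (3).

- If $y\le0$, then $\Psi(y)\le2\Psi(0)\le2e^{d^2/2+2d}\Psi(y+d)$.
- If $0<dy\le\zeta^{3/2}$, then $\Psi(y)\le e^{dy+d^2/2+2d}\Psi(y+d)$.
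- If $dy>\zeta^{3/2}$, then $y>\sqrt\zeta$, and $\log[\Psi(y-d)/\Psi(y)]\ge\frac12y\min(y,d)\ge\zeta/2$.

Spells with $\alpha\Delta\ge\ell^2/\zeta^2>\alpha T$ start at life events, so together they contribute at most $C\ell^2/\zeta^2$.

Consider a spell with $s=\alpha T\ge\ell^2/\zeta^2$. For $j=0,1,2$, let $I_j$ be the value of (12) for $\varphi=\alpha\mathbb 1_{(-\infty,j\ell]}$. Without the drift and the exponential weight, it would equal $I_j^\circ=s\Psi((u-j\ell)/\sqrt s)$. The weight is bounded below. Within distance $1$ of $u$, the drift changes the Gaussian density by a bounded factor, and larger displacements have probability at most $\Delta^6$. Hence $I_j\le CI_j^\circ+\Delta^6$ and $I_j^\circ\le CI_j+\Delta^6$.

Applying (13) with $d=\ell/\sqrt s$ and $y=(u-\ell)/\sqrt s$ gives

$$I_1\le Ce^{\zeta^2/2+3\zeta^{3/2}}(I_0+\Delta^6)+Ce^{-\zeta/2}I_2.$$

We sum over spells, bound $M((-\infty,0])$ and $M((-\infty,2\ell])$ by Lemma 2, and use $e^{-\zeta/2}\le C/\zeta^2$. □

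*Proof of Theorem 2.* A change of measure gives $Q(p)=(1-p)H(u_0)/(1-p^*)$. Also, $c^*=(1-p^*)bk$ and $a^4=4\Delta^2L^2$. We must therefore show that the infimum of $\mathcal R$ is asymptotic to $\frac12k\tilde rH(u_0)a^4$.

*Upper bound.* Use the policy (2). Fix $\epsilon>0$, and let

$$f(v)=\big[k\tilde r(a^2-v^2)_++\epsilon a^2\big]\mathbb 1\{0<v\le4a\}.$$

We claim that, in every spell and for all $t\le\Delta$,

$$\mathbb ER(V_t,\alpha)\le\alpha\,\mathbb Ef(V_t)+\Delta^8.\tag{14}$$

For $u\le0$, the left side is zero. For $u>0$,

$$\mathbb P(V_t\le0)\le\bar\Phi\big(\sqrt{2L}\max(1,u/a)-|m|\sqrt\Delta\big).$$

This is $O(\Delta)=o(a^2)$ in general, and at most $\Delta^8$ if $u>3a$. In the latter case $\alpha=1$, so (6) gives (14).

For $0<u\le3a$, the ratio $V_t/u$ is Gaussian, with mean tending to $1$ and variance tending to $0$, uniformly. By (6),

$$\frac{\mathbb ER(V_t,\alpha)}\alpha\le\mathbb P(V_t\le0)+\Big(\frac1\alpha-1\Big)\tilde r\,\mathbb Ew_0(V_t)=k\tilde r(a^2-u^2)_++o(a^2).$$

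On the other hand, $\mathbb Ef(V_t)=k\tilde r(a^2-u^2)_++\epsilon a^2+o(a^2)$. This proves (14).

Summing over spells with (12), and applying Lemma 2, we obtain

$$\mathcal R\le\int_0^{4a}f(v)\Gamma(u_0,v)\,dv+Ca^3\sqrt{\mathcal R}+\Delta^8/r.\tag{15}$$

The integral is asymptotic to $H(u_0)(k\tilde r/2+16\epsilon)a^4$. Hence $\mathcal R=O(a^4)$, and the other two terms are $o(a^4)$. Letting $\epsilon\downarrow0$ gives the upper bound.

For the assertion about the threshold, take $\epsilon=1$ and use $\Gamma(u_0,v)\le2u_0$ in (15). Uniformly for $u_0\in(0,1]$, this gives $\mathcal R\le C(u_0a^3+a^6)$. That is less than $w_0(u_0)$ once $u_0$ exceeds a large multiple of $a^3$, so the value is positive there and at all higher beliefs.

*Lower bound.* It suffices to consider policies with $\mathcal R=O(a^4)$. Fix $\gamma\in(0,1)$ and an integer $n$. Put $\ell_j=ja/n$ and let $2\le j\le\gamma n$. By Lemma 2,

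$$M((\ell_{j-1},\ell_j])=\big[H(u_0)(2j-1)/n^2+o(1)\big]a^2.$$

Apply Lemma 3 with $\ell=\ell_j$ and $\zeta=\gamma\sqrt{2L}$. The part of this mass due to doses $\alpha\ge(j/(\gamma n))^2$ is at most $\Delta^{-\gamma^2-o(1)}a^4+Ca^2/L=o(a^2)$. For the remaining positive doses and $u\in(\ell_{j-1},\ell_j]$, we have

$$R(u,\alpha)/\alpha\ge(1-o(1))\,k\tilde r\,\ell_{j-1}^2\big[(\gamma n/j)^2-1\big].$$

If $\lambda_G=\lambda_B$ or $\kappa_\alpha\ge a$, this follows from the equality case of (6). Otherwise $\alpha\le Ca$, and (6) gives the stronger bound $R/\alpha\ge c\ell_{j-1}^2/a$. Summing over $j$,

$$\liminf_{\Delta\to0}\frac{\mathcal R}{a^4}\ge k\tilde rH(u_0)\sum_{2\le j\le\gamma n}\frac{2j-1}{n^2}\Big(\frac{j-1}j\Big)^2\Big(\gamma^2-\frac{j^2}{n^2}\Big).$$

As $n\to\infty$, the sum tends to $\int_0^\gamma2v(\gamma^2-v^2)\,dv=\gamma^4/2$. Letting $\gamma\uparrow1$ completes the proof. □

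*Proof of Theorem 3.* Put $Y=(\Delta L^2)^{-2^{1-K}}$, so that the asserted order is $Ya^4$.

*Upper bound.* Take a menu $1=q_1>\dots>q_K\ge\Delta$. Set $\ell_0=\infty$, $\ell_K=0$, and $\ell_j=3a\sqrt{q_j}$ for $1\le j<K$. At a visit, give $q_j$ if $\ell_j<u\le\ell_{j-1}$, and stop if $u\le0$. We bound three contributions to $\mathcal R$ using (6).

- In a spell with dose $q_j$, $j<K$, we have $\mathbb P(V_t\le0)\le\Delta^8$. Time spent below zero in these spells costs $O(\Delta^8)$ in total.
- Once $U$ reaches zero in a spell with dose $q_K$, there is probability at least $1/3$ that no event occurs and $U\le0$ at the next scheduled visit. Treatment then ends. The expected number of such spells is at most $3$, so time spent below zero in them costs at most $3q_K\Delta$.
- In a spell with dose $q_j$, $j\ge2$, we have $\mathbb P(V_t>2\ell_{j-1})\le\Delta^8$. By the Cauchy–Schwarz inequality, these states cost $O(\Delta^4)$ in total. States in $(0,2\ell_{j-1}]$ cost at most $C\ell_{j-1}^2q_j^{-1}M((0,2\ell_{j-1}])$.

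With Lemma 2, this gives, for a constant independent of $K$,

$$\mathcal R\le C\Big(q_K\Delta+a^4\sum_{j=2}^K\frac{q_{j-1}^2}{q_j}+a^2\mathcal R\sum_{j=2}^K\frac{q_{j-1}}{q_j}\Big).\tag{16}$$

For fixed $K$, take $q_j=Y^{1-2^{j-1}}$. Then $q_K\Delta=Ya^4/4$, $q_{j-1}^2/q_j=Y$, and $a^2q_{j-1}/q_j\le2\sqrt\Delta$. The last term of (16) can be absorbed, so $\mathcal R=O(Ya^4)$.

For the growing menu, take $q_j=\max\{2^{3-j-2^j},\Delta\}$, and end at the first $j$ with $q_j=\Delta$. This uses $\log_2L+O(1)$ doses. We have $q_{j-1}^2/q_j\le2^{5-j}$ and $q_{j-1}/q_j\le2^{(5-j)/2}/\sqrt\Delta$, so (16) gives $\mathcal R=O(a^4)$.

*Lower bound.* Take any menu $q_1\ge\dots\ge q_K>0$ and any policy using it. We may assume that $\mathcal R\le Ya^4$. We show by induction that

$$q_j\ge c_jY^{1-2^{j-1}}\qquad(1\le j\le K)\tag{17}$$

for positive constants $c_j$. If $q_1\le1/2$, then (6) and Lemma 2 give $\mathcal R\ge cM([1/4,1/2])\ge c-C\sqrt{\mathcal R}$. This is impossible for small $\Delta$, which proves the case $j=1$.

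Assume (17) for some $j<K$, and set $\zeta^2=L/2$ and $\ell^2=\zeta^2\Delta c_jY^{1-2^{j-1}}$. Then

$$\mathcal R/\ell^2\le Ca^2Y^{2^{K-2}}\le C\sqrt\Delta.$$

Lemma 2 gives $M((\ell/2,\ell])\ge c\ell^2$. The exponential factor in Lemma 3 is $\Delta^{-1/4-o(1)}$, so the doses $q_1,\dots,q_j$ account for only $o(\ell^2)$ of this mass. On the rest, (6) gives $R/\alpha\ge c\ell^2(1/q_{j+1}-1)$. Hence

$$1/q_{j+1}\le1+C\mathcal R/\ell^4\le CY^{2^j-1},$$

which completes the induction.

Finally, let $\zeta$ be a constant and put $\ell=\zeta\sqrt{q_K\Delta}$. Lemma 3 now covers every positive dose. Together with Lemma 2, it gives

$$\tfrac12H(u_0)\ell^2-C\ell\sqrt{\mathcal R}\le M((0,\ell])\le C(\zeta)(\mathcal R+\Delta^5)+C\ell^2/\zeta^2.$$

For large $\zeta$, it follows that $\mathcal R+\Delta^5\ge cq_K\Delta$. By (17), $\mathcal R\ge cYa^4$. □

*Proof of Proposition 1.* Suppose $\lambda_G=\lambda_B$. Removing visits cannot raise the value, so the lower bounds persist. Life events do not move $U$, so the proofs of the upper bounds apply with the scheduled intervals as spells, and with $\bar\lambda_B$ omitted from (12).

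Suppose $\lambda_G<\lambda_B$, and give the full dose until a scheduled visit finds $U\le0$. An interval in which $U$ enters $(-\infty,0]$ is the last one with probability at least $1/3$. By (6), $\mathcal R\le3\Delta$.

For the lower bound, let $\ell=\min(\kappa_{1/2},1)/5$, and consider an interval that starts in $[\ell,4\ell]$. If its dose is at most $1/2$, its expected contribution to $\mathcal R$, discounted to its start, is at least $c\Delta$. Otherwise, with probability at least $c\Delta$, an event occurs in its first half and the continuous part of $U$ moves by less than $\ell$. Then $U\le0$ throughout its second half, so the contribution is at least $c\Delta^2$. Thus

$$\mathcal R\ge c\Delta^2S,\qquad S=\sum_{n\ge0}e^{-rn\Delta}\,\mathbb P(U_{n\Delta}\in[\ell,4\ell]).$$

An interval that starts elsewhere reaches $[2\ell,3\ell]$ with probability $O(\Delta)$. By Lemma 2,

$$c-C\sqrt{\mathcal R}\le M([2\ell,3\ell])\le\Delta S+C\Delta.$$

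Any policy with $\mathcal R\le3\Delta$ therefore has $S\ge c/\Delta$, and so $\mathcal R\ge c\Delta$. □
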